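\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bA}{\mathbf{A}}

\title[Exact approximation rates for joint phase-type distributions]{Exact approximation rates for joint discrete and continuous phase-type distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper we determine how fast joint discrete and continuous phase-type distributions with $p$ phases become dense among the distributions on $\R_+\times\N$. In every Wasserstein distance, and under a mild tail condition, the best error is $O(p^{-1/2})$. We find the exact asymptotic constant for the worst case under given tail bounds. We also find it for each individual target whose real-valued marginal has neither a singular continuous part nor a geometric sequence of atoms, and there it depends only on the atoms of that marginal. The lower bounds hold for arbitrary Markov jump processes and follow from a convolution theorem, which we prove by loop erasure. In the last part, we apply the results to claim sizes with policy limits and show that geometric sequences of atoms are a true exception.
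\end{abstract}

\maketitle

\section{Introduction}

Observations made of an amount $Y$ and a count $N$ are common in applications, the size and the number of insurance claims being a standard example. \citet{BG} proposed to generate both from one Markov jump process, taking for $Y$ its lifetime and for $N$ its number of visits to a chosen set of states. Their Theorem 2 states that the resulting class, called MMPH$^*$, is weakly dense among all distributions on $\R_+\times\N$. It does not say how many phases a given accuracy requires, although this number governs the cost of every computation with the model.

Denseness of univariate phase-type distributions goes back to \citet{Sch}; see also \citet{JT}. Qualitative theorems of this kind are known for several multivariate classes (cf.\ \citealp{B23,BPY}). On the quantitative side, \citet{Ng} bounds from above the error of approximating densities by multivariate Erlang mixtures with a given number of components. The closest result which is sharp in the number of phases concerns a point mass: \citet{AS} proved that a phase-type variable with $p$ phases has squared coefficient of variation at least $1/p$, the Erlang value. This was strengthened to the convex order by \citet{OC}, and a matrix-exponential version of the problem is studied by \citet{BP}. These results measure concentration around a single point. They do not determine the error for a target with two atoms, where phases may be shared between the atoms and the total variance is of order one.

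In this paper, we replace denseness by exact asymptotics. Let $e_{p,r}(F)$ be the Wasserstein distance of order $r\ge1$ from the law $F$ of $(Y,N)$ to the MMPH$^*$ distributions with $p$ phases. For $r=2$ the results read as follows. For every $F$ and every $p$,
\[
e_{p,2}(F)\le \frac1{\sqrt p}\left(\int_0^\infty\sqrt{\PP(Y>y)}\,dy+2\int_1^\infty\sqrt{\PP(N>y)}\,dy\right).
\]
Suppose that these integrals are finite, that $Y$ has no singular continuous part, and that its set of atoms $A$ contains no infinite arithmetic progression. Then
\[
\lim_{p\to\infty}\sqrt p\;e_{p,2}(F)=\int_0^\infty\sqrt{\PP(Y\in A,\ Y>y)}\,dy .
\]
Thus the count, the dependence structure and the absolutely continuous part cost nothing to first order. Our main result, Theorem \ref{thm:main}, gives the limit for every $r\ge1$ under a weaker condition on the atoms. Theorem \ref{thm:minimax} gives the exact worst-case constant under tail bounds alone. To our knowledge, these limits are new even for univariate phase-type distributions.

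The main work is the lower bound, since the approximating processes may have arbitrary cycles and time scales. We condition on a loop-erased skeleton of the path, using a known determinant formula (cf.\ \citealp{LL,LJ}), and show that the error at each atom contains an independent Gaussian term whose variance we control. In form this resembles the convolution theorem of \citet{Ha}. The upper bounds use the bidiagonal representations of \citet{Cu}. We place the phases according to a density, an idea borrowed from quantization theory (cf.\ \citealp{GL}).

Section \ref{sec:prelim} recalls the model and the loop-erasure formula. Section \ref{sec:main} contains the approximation theorems and their proofs. Section \ref{sec:app} applies them to claim sizes and discusses the assumptions, and Section \ref{sec:con} summarizes what remains open.

\section{Preliminaries on phase-type distributions}\label{sec:prelim}

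Throughout, $\R_+=[0,\infty)$ and $\N=\{1,2,\dots\}$. We write $\mathbf I$ for the identity matrix, $\Delta(\mathbf z)$ for the diagonal matrix with diagonal $\mathbf z$, and $\bA_S$ for the principal submatrix of $\bA$ on a set $S$. An empty determinant equals one. The letter $C$ denotes constants not depending on $p$.

\subsection{Joint phase-type distributions}
Let $\{X_t\}_{t\ge0}$ be a Markov jump process with one absorbing state and at most $p$ transient states, or phases, with sub-intensity matrix $\bT$. Its absorption time is phase-type distributed. Suppose that the initial distribution is concentrated on a set $E^+$ of transient states, which we call counting states. The joint law of the absorption time and the number of visits to counting states, the initial visit included, is an MMPH$^*$ distribution. We denote the set of these laws by $\mathcal M_p$.

For $r\in[1,\infty)$, let $W_r(F,G)$ be the infimum of $(\E|U-U'|^r)^{1/r}$ over all couplings of $U\sim F$ and $U'\sim G$, where $|\cdot|$ is the Euclidean norm. We study
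\[
e_{p,r}(F)=\inf_{G\in\mathcal M_p}W_r(F,G).
\]
Block-diagonal representations show that, for a finite mixture $F=\sum_jw_jF_j$,
\begin{equation}\label{eq:mix}
e_{p,r}(F)^r\le\sum_j w_j\,e_{p_j,r}(F_j)^r\qquad\text{whenever } p\ge\sum_jp_j .
\end{equation}

\subsection{Loop erasure}
Stop the process at absorption or at an independent exponential time of rate $s>0$, whichever comes first. The loop erasure of the stopped path is the sequence $\gamma=(x_1,\dots,x_l)$ of distinct transient states in which $x_1$ is the initial state, $x_{i+1}$ is the state entered after the last visit to $x_i$, and $x_l$ is the last transient state occupied. We write $\gamma^c$ for the set of the other transient states. The next formula is standard (cf.\ \citealp{LL,LJ}), and we recall its proof.

\begin{lemma}\label{lem:le}
Given $\gamma$ and the cause of stopping, the occupation times of the transient states have joint Laplace transform $D_\gamma(\mathbf z)/D_\gamma(\mathbf 0)$, where
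\[
D_\gamma(\mathbf z)=\frac{\det \bA_{\gamma^c}}{\det\bA},\qquad \bA=\Delta(\mathbf z)+s\mathbf I-\bT,\quad \mathbf z\ge\mathbf 0 .
\]
\end{lemma}

\begin{proof}
Let $S_i$ be the set of transient states other than $x_1,\dots,x_{i-1}$. A path with loop erasure $\gamma$ splits uniquely into paths from $x_i$ to $x_i$ within $S_i$, $1\le i\le l$, joined by the jumps $x_i\to x_{i+1}$. Integrated over its duration, the $i$th piece contributes the factor $((\bA_{S_i})^{-1})_{x_ix_i}$, which equals $\det\bA_{S_{i+1}}/\det\bA_{S_i}$ by Cramer's rule. The product telescopes to $D_\gamma(\mathbf z)$. The initial probability, the rates of the joining jumps and the stopping rate do not depend on $\mathbf z$.
\end{proof}

\section{Approximation by joint phase-type distributions}\label{sec:main}

Let $F$ be the law of $(Y,N)$ on $\R_+\times\N$, and let $\mu$ be the law of $Y$. We write $\mu_{\rm at}$ for the atomic part of $\mu$, and $\mu_{\rm sing}$ for its whole singular part with respect to Lebesgue measure, atoms included.

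A \emph{profile} is a measurable function $\lambda\ge0$ on $(0,\infty)$ with $\int\lambda\le1$. It describes how phases are spread over time. For a finite measure $\nu$ on $\R_+$ we put
\[
v_\lambda(y)=\int_0^y\frac{du}{\lambda(u)},\qquad
\Lambda_r(\nu)=\inf_\lambda\left(\int v_\lambda(y)^{r/2}\,\nu(dy)\right)^{1/r},
\]
where $1/0=\infty$ and the infimum runs over all profiles. Applied to a random variable, $\Lambda_r$ refers to its law. It is monotone in the stochastic order, and rescaling the profile gives $\Lambda_r(bY)=b\Lambda_r(Y)$ for $b>0$. Since $\int v_\lambda\,d\nu=\int\nu((u,\infty))\lambda(u)^{-1}du$, the Cauchy--Schwarz inequality and its equality case give
\begin{equation}\label{eq:L2}
\Lambda_2(\nu)=\int_0^\infty\sqrt{\nu((y,\infty))}\,dy .
\end{equation}
We let $c_r$ be the $L^r$ norm of a standard normal variable, so that $c_1=\sqrt{2/\pi}$ and $c_2=1$.

Two conditions will be used. The first is the tail condition
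\begin{equation}\label{eq:tail}
\sum_{j\ge0}\theta_j<\infty,\qquad \theta_j=\left(2^{jr}\,\PP(Y+N\ge2^j)\right)^{2/(r+2)} .
\end{equation}
It holds as soon as $Y+N$ has a finite moment of some order greater than $r$. For the second, we say that $\mu$ has a \emph{geometric component} if there are $b\ge0$ and $\delta,\rho,w>0$ such that
\[
\mu(\{b+j\delta\})\ge w\rho^j\qquad\text{for all }j=0,1,2,\dots
\]
This is impossible if the set of atoms contains no infinite arithmetic progression, and also if all exponential moments of $Y$ are finite.

We construct approximations in Section \ref{sec:ladder}, prepare the lower bound in Sections \ref{sec:clock} and \ref{sec:atom}, and combine the two in Section \ref{sec:exact}.

\subsection{Ladder approximations}\label{sec:ladder}
Our approximating process first produces the count, very quickly. It then produces the amount on a single ladder of states, shared by all values of the count.

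\begin{lemma}\label{lem:ladder}
Let $m\ge1$ and $l,q\ge0$ be integers. Let $(n,i,j)$ be a random element of $\{1,\dots,m\}\times\{0,\dots,l\}\times\{0,\dots,q\}$ with $i=0$ unless $n=m$. Let $\xi_1,\dots,\xi_q$ be exponential and $G_1,\dots,G_l$ geometric on $\N$, possibly equal to one, all independent of each other and of $(n,i,j)$. Then the law of
\[
(\xi_1+\dots+\xi_j,\ n+G_1+\dots+G_i)
\]
is a $W_r$-limit of elements of $\mathcal M_{m+2l+q}$, for every $r$.
\end{lemma}

\begin{proof}
Arrange $m+l$ stages in a line, and start in the first. Each of the first $m$ stages is one counting state. Stage $m+h$ is a counting state followed by a non-counting state, and this pair is repeated $G_h$ times. After each stage the process continues or leaves the line, with probabilities such that the number of completed stages has the law of $n+i$. This number determines $(n,i)$.

On leaving, the process draws $j$ from its conditional law given $n+i$. It passes through non-counting states labelled $j,j-1,\dots,1$, with holding times $\xi_j,\dots,\xi_1$, and is then absorbed. As the rates on the line tend to infinity, the time spent there tends to zero in $L^r$.
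\end{proof}

For $r=2$ this gives a bound which holds for every $p$.

\begin{theorem}\label{thm:finite}
For any $F$, any integers $m\ge1$ and $l,q\ge0$, and $p\ge m+2l+q$,
\begin{equation}\label{eq:finite}
e_{p,2}(F)^2\le\frac{\Lambda_2(Y)^2}{q+1}+\frac{2\Lambda_2((N-m)^+)^2}{l+1}.
\end{equation}
In particular, $e_{p,2}(F)\le(\Lambda_2(Y)+2\Lambda_2(N-1))/\sqrt p$ for all $p\ge1$.
\end{theorem}

\begin{proof}
We may assume that the right side is finite. A variable with $\Lambda_2=0$ vanishes and needs no stages. Every nonnegative variable $U$ satisfies
\[
\E U^2=\int_0^\infty\!\!\int_0^\infty\PP(U>\max(u,u'))\,du\,du'\le\Lambda_2(U)^2 .
\]
Choose $0=y_0<\dots<y_q<y_{q+1}=\infty$ which divide the integral \eqref{eq:L2} for $Y$ into $q+1$ equal parts. The variables $U_h=\min((Y-y_h)^+,y_{h+1}-y_h)$, $0\le h\le q$, have $\Lambda_2(U_h)=\Lambda_2(Y)/(q+1)$. Let $j$ be the largest index with $y_j\le Y$, and let $\E\xi_h=y_h-y_{h-1}$. Then
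\[
\E\left[(\xi_1+\dots+\xi_j-Y)^2\mid Y\right]=\sum_{h=1}^j(y_h-y_{h-1})^2+(Y-y_j)^2=\sum_{h=0}^qU_h^2,
\]
whose expectation is at most $\Lambda_2(Y)^2/(q+1)$.

In the same way choose nodes $z_0,\dots,z_l$ and an index $i$ for $(N-m)^+$, and put $n=\min(N,m)$. Let $G_h$ have mean $d_h=\lceil z_h\rceil-\lceil z_{h-1}\rceil$, omitting the stage if $d_h=0$. Its variance is $d_h(d_h-1)\le2(d_h-1)^2\le2(z_h-z_{h-1})^2$. The bias $(N-m)^+-\lceil z_i\rceil$ lies between $0$ and $(N-m)^+-z_i$. The same calculation therefore applies with an extra factor two, and Lemma \ref{lem:ladder} gives \eqref{eq:finite}.

For the last assertion, put $\beta=2\Lambda_2(N-1)/(\Lambda_2(Y)+2\Lambda_2(N-1))$, with $0/0=0$. Take $m=1$, $l+1=\max(1,\lceil p\beta/2\rceil)$ and $q=p-1-2l$. Then $q\ge0$, $2(l+1)\ge p\beta$ and $q+1\ge p(1-\beta)$. Substitution in \eqref{eq:finite} completes the proof.
\end{proof}

For general $r$ we first treat bounded targets.

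\begin{lemma}\label{lem:bounded}
Suppose that $Y+N\le b$.
\begin{enumerate}
\item[(i)] For all $p\ge1$ we have $e_{p,r}(F)\le Cb/\sqrt p$, where $C$ depends only on $r$.
\item[(ii)] Fix a profile $\lambda$ and $\varepsilon>0$. If $q\to\infty$ and $p\ge b+(1+\varepsilon)q$, then, uniformly in $F$,
\[
q^{r/2}e_{p,r}(F)^r\le c_r^r\int v_\lambda^{r/2}\,d\mu+o(1).
\]
\item[(iii)] If $\mu$ is absolutely continuous, then $e_{p,r}(F)=o(p^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume $r\ge2$. For $p\le3$, approximate by the point $(0,1)$. Otherwise apply Lemma \ref{lem:ladder} with $m=1$ and $l=q=\lfloor(p-1)/3\rfloor$, taking
\[
\E\xi_h=b/q,\quad j=\lfloor qY/b\rfloor,\quad \E G_h=d=\lceil b/q\rceil,\quad i=\lfloor(N-1)/d\rfloor .
\]
If $d=1$ the count is exact, and otherwise $d\le2b/q$. So, given $(Y,N)$, the error in each coordinate is a bias of at most $2b/q$ plus a sum of at most $q$ independent centred variables with $L^r$ norms at most $Cb/q$. By the Marcinkiewicz--Zygmund inequality, this sum has $L^r$ norm at most $Cb/\sqrt q$.

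(ii) Put $\lambda'=\lambda+\varepsilon/b$ on $[0,b]$. Define nodes $y_h\in[0,b]$ by $\int_0^{y_h}\lambda'=h/q$, for as long as this is possible. There are at most $(1+\varepsilon)q$ positive nodes, and they cut $[0,b]$ into intervals of length at most $b/(\varepsilon q)$. By Cauchy--Schwarz,
\[
q(y_h-y_{h-1})^2\le\int_{y_{h-1}}^{y_h}\frac{du}{\lambda'(u)} .
\]
Use Lemma \ref{lem:ladder} with $m=\lfloor b\rfloor$, $l=0$, $n=N$, $\E\xi_h=y_h-y_{h-1}$, and $j$ the largest index with $y_j\le Y$. Given $Y=y$, the variable $\sqrt q(\xi_1+\dots+\xi_j-y)$ has variance $\sigma^2\le\min(v_\lambda(y),b^2/\varepsilon)$. Its mean and each of its cumulants of order at least three tend to zero, uniformly in $y$. By the method of moments, its $r$th absolute moment is $c_r^r\sigma^r+o(1)$, uniformly in $y$.

(iii) By \eqref{eq:mix} we may assume that $N$ is constant. For $\kappa\ge1$, let $Z_y$ be Erlang with rate $\kappa$ and $1+\mathrm{Poisson}(\kappa y)$ stages. This is the kernel of \citet{MT}, and $\E(Z_y-y)^2=2y/\kappa+2/\kappa^2$. For $f\in L^1((1+y)dy)$ define the seminorm
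\[
\|f\|_\kappa=\int_0^\infty\left|\int_0^\infty f(y)\left(\PP(Z_y>z)-\mathbf 1_{y>z}\right)dy\right|dz .
\]
It is at most $\int|f(y)|\,\E|Z_y-y|\,dy\le2\kappa^{-1/2}\int(1+y)|f(y)|\,dy$. For a probability density $f$, it is the $W_1$ distance between $f$ and its image under the kernel.

The kernel maps the exponential law with mean $u$ to the one with mean $u+1/\kappa$, so $\|f\|_\kappa=1/\kappa$ for exponential densities. These span a dense subspace of $L^1((1+y)dy)$, by the Hahn--Banach theorem and the uniqueness of Laplace transforms. Hence $\sqrt\kappa\|f\|_\kappa\to0$ for every $f$, and the laws of $Y$ and $Z_Y$ are at $W_1$ distance $o(\kappa^{-1/2})$.

Since $Y$ is bounded, the central moments of the Poisson and Erlang laws show that the $W_{2r}$ distance is $O(\kappa^{-1/2})$. The monotone coupling is optimal for all orders at once, so by H\"older's inequality the $W_r$ distance is $o(\kappa^{-1/2})$. Capping the number of stages at $\lceil2\kappa b\rceil+1$ changes $Z_Y$ by an exponentially small amount in $L^r$. Lemma \ref{lem:ladder} then applies with $O(\kappa)$ phases.
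\end{proof}

\subsection{Augmenting the process with a clock}\label{sec:clock}
In this subsection and the next, $Y$ denotes the absorption time of an arbitrary process with at most $p$ phases. For a transient state $x$, let $H_x$ be its hitting time and $C_x$ its total occupation time, so that $Y=\sum_xC_x$. For $s>0$ put
\[
u_x(t)=\PP_x(X_t=x),\qquad g_x=\int_0^\infty e^{-st}u_x(t)\,dt,\qquad \mu_x=\PP(H_x<\infty,\ Y\in\cdot\,).
\]
For a compact interval $J\subset\R_+$ of length $|J|$, the strong Markov property gives
\begin{equation}\label{eq:window}
\int_Ju_x(t)\,dt\le\PP_x(X_t=x\text{ for some }t\in J)\;e^{s|J|}g_x .
\end{equation}

Now run an independent Poisson clock of rate $s$. Its $L$ rings before absorption cut the path into $L+1$ segments. Let $\Gamma=(\gamma_0,\dots,\gamma_L)$ be the list of their loop erasures. Let $C_x'$ be the time spent in $x$ during the first segment which visits $x$, with $C_x'=0$ if there is none. We define
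\begin{gather*}
m_x=\E[C_x\mid\Gamma],\qquad f_x=\E[C_x'\mid\Gamma],\\
k_x(t)=e^{-st}\sum_{j=0}^L\PP_x\left(X_t=x,\ X\text{ visits }\gamma_j\text{ during }[0,t]\right),\qquad k=\sum_xk_x .
\end{gather*}
Inside the last probability, $\gamma_j$ is treated as a fixed set.

\begin{lemma}\label{lem:clock}
The following statements hold.
\begin{enumerate}
\item[(i)] Given $\Gamma$, the variable $Y$ is infinitely divisible, with
\[
\E[e^{-zY}\mid\Gamma]=\exp\left(-\int_0^\infty(1-e^{-zt})\frac{k(t)}t\,dt\right).
\]
Moreover, $\E\int_0^\infty tk(t)\,dt=\E\operatorname{Var}(Y\mid\Gamma)\le\E Y/s$.
\item[(ii)] We have $m_x=\int_0^\infty k_x(t)\,dt$ and $0\le f_x\le\min(g_x,m_x)$.
\item[(iii)] For all $\tau,M>0$,
\[
\sum_x\min(pg_x,M)\,m_x\le p\int_0^{2\tau}tk(t)\,dt+2M\int_\tau^\infty k(t)\,dt .
\]
\item[(iv)] For every interval $I$,
\begin{align*}
\E[C_x;\,Y\in I]&=\int_0^\infty u_x(t)\,\mu_x(I-t)\,dt,\\
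\E[C_x-C_x';\,Y\in I]&=\int_0^\infty(1-e^{-st})\,u_x(t)\,\mu_x(I-t)\,dt .
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
The list $\Gamma$ records the end points of all segments and their causes of stopping. By the Markov property, the segments are therefore independent given $\Gamma$, and Lemma \ref{lem:le} applies to each.

(i) If all entries of $\mathbf z$ equal $z$, then
\[
-\frac{d}{dz}\log D_\gamma=\int_0^\infty e^{-(z+s)t}\left(\operatorname{tr}\exp(\bT t)-\operatorname{tr}\exp(\bT_{\gamma^c}t)\right)dt .
\]
Summing over the segments gives $\int e^{-zt}k(t)\,dt$, and integrating in $z$ gives the transform. Since $L$ is a function of $\Gamma$, and is Poisson with mean $sY$ given $Y$, we have $\E\operatorname{Var}(Y\mid\Gamma)\le\E(Y-L/s)^2=\E Y/s$.

(ii) Let $g_x^\gamma$ be defined as $g_x$, but for the process killed on $\gamma$, with $g_x^\gamma=0$ for $x\in\gamma$. If the only nonzero entry of $\mathbf z$ is $z$, at position $x$, then
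\[
\frac{D_\gamma(\mathbf z)}{D_\gamma(\mathbf 0)}=\frac{1+zg_x^\gamma}{1+zg_x}.
\]
So the time spent in $x$ by a segment with loop erasure $\gamma$ is zero with probability $g_x^\gamma/g_x$, and otherwise exponential with mean $g_x$. Summing the means $g_x-g_x^{\gamma_j}$ gives $m_x=\int k_x$. The first nonzero one among these conditionally independent times, if it exists, is exponential with mean $g_x$. Thus $f_x\le g_x$, while $f_x\le m_x$ is clear.

(iii) Write $\tilde u_x(t)=e^{-st}u_x(t)$, $g_x^\tau=\int_0^\tau\tilde u_x$ and $m_x^\tau=\int_0^\tau k_x$. The Markov property gives $k_x(t+t')\ge k_x(t)\tilde u_x(t')$, whence
\[
\int_0^{2\tau}tk_x(t)\,dt=\iint_{t,t'\ge0,\ t+t'\le2\tau}k_x(t+t')\,dt\,dt'\ge m_x^\tau g_x^\tau .
\]
Next apply the strong Markov property at the first time when the process has visited $\gamma_j$ and is in $x$. This shows that $k_x=\eta_x*\tilde u_x$ for a finite measure $\eta_x$ on $\R_+$, whose total mass must be $m_x/g_x$. Therefore $m_x^\tau\le m_xg_x^\tau/g_x$. If $m_x>0$, we put $\beta=m_x^\tau/m_x$ and use $\beta^2\ge1-2(1-\beta)$ to obtain
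\[
p\,m_x^\tau g_x^\tau\ge pg_xm_x\beta^2\ge\min(pg_x,M)\,m_x-2M(m_x-m_x^\tau).
\]
It remains to sum over $x$.

(iv) On $\{H_x<\infty\}$ we have $C_x=\int_0^\infty\mathbf 1\{X_{H_x+t}=x\}\,dt$. When $X_{H_x+t}=x$, we have $Y=H_x+t+Y'$, where $Y'$ is an independent absorption time from $x$. On $\{H_x<\infty\}$, the sum of $H_x$ and such a time has law $\mu_x$. This proves the first identity. In the second, a ring is also required in $(H_x,H_x+t]$, which has probability $1-e^{-st}$.
\end{proof}

\subsection{Behaviour near an atom}\label{sec:atom}
Let $p\to\infty$ along a sequence, and let $Y=Y_p$ be phase-type with at most $p$ phases. Throughout this subsection we assume that $Y$ is coupled with a variable $Y^*$ of fixed law $\mu$, in such a way that
\begin{equation}\label{eq:close}
\E|Y-Y^*|\le Cp^{-1/2}.
\end{equation}
In particular, the variables $Y_p$ are uniformly integrable.

For an atom $a>0$ of $\mu$, put $I=[a-p^{-1/4},a+p^{-1/4}]$ and $B=\{Y\in I\}$. We call two sequences of events \emph{equivalent} if the probability of their symmetric difference tends to zero. We have $\PP(|Y-Y^*|>p^{-1/4})\to0$ and $\PP(0<|Y^*-a|\le2p^{-1/4})\to0$, so $B$ is equivalent to $\{Y^*=a\}$. Hence, for every $K>0$,
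\begin{equation}\label{eq:tight}
\PP\left(B,\ \sqrt p\,|Y-a|>K\right)\le C/K+o(1).
\end{equation}
A variable is said to be $O_\PP(1)$, or $o_\PP(1)$, on an event if its product with the indicator of that event is tight, or tends to zero in probability.

\begin{lemma}\label{lem:var}
Let $M=M_p\to\infty$, and set
\[
s=M^6,\qquad \tau=\frac1{M\sqrt p},\qquad V=p\int_0^{2\tau}tk(t)\,dt .
\]
There is an event $\hat B$, determined by $\Gamma$ and equivalent to $B$, on which
\[
\sum_xm_x=a+o(1),\qquad V=O_\PP(1),\qquad \sum_x\min(pg_x,M)\,m_x\le V+o_\PP(1).
\]
\end{lemma}

\begin{proof}
Put $\hat Y=\E[Y\mid\Gamma]=\sum_xm_x$. By Lemma \ref{lem:clock}(i) and \eqref{eq:close}, there are $\varepsilon_p\to0$ with $\PP(|\hat Y-Y^*|>\varepsilon_p)\to0$. Then $\hat B=\{|\hat Y-a|\le\varepsilon_p\}$ is equivalent to $\{Y^*=a\}$, and hence to $B$.

Lemma \ref{lem:clock}(i) also gives
\begin{equation}\label{eq:psi}
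\psi(\omega):=-\log\left|\E\left[e^{i\omega\sqrt p(Y-a)}\mid\Gamma\right]\right|=\int_0^\infty\left(1-\cos(\omega\sqrt p\,t)\right)\frac{k(t)}t\,dt .
\end{equation}
Let $K\ge1$. By \eqref{eq:tight} and Markov's inequality, we have $\PP(\sqrt p|Y-a|\le K\mid\Gamma)\ge3/4$ on $\hat B$, outside an event of probability at most $4C/K+o(1)$. Where this holds, $e^{-\psi(\omega)}\ge\frac34\cos1-\frac14>\frac18$ for $0\le\omega\le1/K$. Average \eqref{eq:psi} over these $\omega$, and use $1-u^{-1}\sin u\ge\frac17\min(u^2,1)$. This yields
\[
R:=\int_0^\infty\min(pt^2,1)\frac{k(t)}t\,dt\le7K^2\log8 .
\]
Thus $R=O_\PP(1)$ on $\hat B$, and $V\le R$ once $M\ge2$.

Finally, Cauchy--Schwarz and Lemma \ref{lem:clock}(i) give, on $\hat B$,
\[
\left(\int_\tau^\infty k(t)\,dt\right)^2\le\int_\tau^\infty\frac{k(t)}t\,dt\int_0^\infty tk(t)\,dt\le M^2R\cdot M^{-6}O_\PP(1).
\]
The last term in Lemma \ref{lem:clock}(iii) is therefore $M^{-1}O_\PP(1)=o_\PP(1)$.
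\end{proof}

Call a state \emph{fast} if $pg_x\le M$. A process could try to save phases by using the same fast states again at a later time. The next lemma shows that this creates a geometric component in the limit.

\begin{lemma}\label{lem:reuse}
Suppose that $\mu$ has no geometric component. For fixed $s,M>0$,
\[
\sum_{x\ {\rm fast}}\E[C_x-C_x';\,B]\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
Otherwise, along a subsequence, there are fast states $x=x_p$ for which $p\,\E[C_x-C_x';B]$ stays bounded away from zero. The measures $U_p(dt)=p\,u_x(t)\,dt$ satisfy $\int e^{-st}U_p(dt)\le M$, and the measures $\mu_x$ are tight. Passing to a further subsequence, we have $U_p\to U$ vaguely on $\R_+$ and $\mu_x\to\mu'$ weakly.

Apply Lemma \ref{lem:clock}(iv), pass to the limit on the compact set $\{(t,y)\in\R_+^2:|t+y-a|\le\varepsilon\}$, and let $\varepsilon\downarrow0$. We obtain
\[
\int(1-e^{-st})\,\mu'(\{a-t\})\,U(dt)>0 .
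\]
As $\mu'$ has only countably many atoms, there is $\delta>0$ with $U(\{\delta\})>0$ and $\mu'(\{b\})>0$, where $b=a-\delta\ge0$.

Take $0<\varepsilon<\delta$ with $e^{2s\varepsilon}\le2$, and put $J=[\delta-\varepsilon,\delta+\varepsilon]$. For large $p$ we have $U_p(J)\ge U(\{\delta\})/2$. So \eqref{eq:window} gives
\[
\PP_x(X_t=x\text{ for some }t\in J)\ge\rho:=\frac{U(\{\delta\})}{4M},
\]
where $\rho$ does not depend on $\varepsilon$. After $H_x$, the process thus makes $j$ successive returns of this kind with probability at least $\rho^j$, and it then starts afresh from $x$. By the strong Markov property,
\[
\PP\left(|Y-b-j\delta|\le(j+1)\varepsilon\right)\ge\rho^j\mu_x([b-\varepsilon,b+\varepsilon]).
\]
Letting $p\to\infty$ and then $\varepsilon\downarrow0$ gives $\mu(\{b+j\delta\})\ge\rho^j\mu'(\{b\})$ for all $j\ge0$. This is a geometric component, contrary to assumption.
\end{proof}

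We can now prove the convolution theorem. Its point is that a single profile serves all the atoms.

\begin{theorem}\label{thm:conv}
Assume \eqref{eq:close}, and that $\mu$ has no geometric component. There are a subsequence and a profile $\lambda$ with the following property. For every atom $a>0$ of $\mu$ we have $v_\lambda(a)<\infty$, and the conditional law of $\sqrt p(Y_p-a)$ given $|Y_p-a|\le p^{-1/4}$ converges weakly to
\[
\mathcal N(0,v_\lambda(a))*Q_a
\]
for some probability law $Q_a$ on $\R$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:reuse} applies for each integer $M$, with $s=M^6$, and for each of the countably many atoms. By a diagonal argument we can let $M=M_p\to\infty$ so slowly that its conclusion still holds at every positive atom. We use this sequence in Lemma \ref{lem:var}.

List the values $g_x$ of the fast states as $g_{(1)}\le g_{(2)}\le\cdots$. Starting from zero, lay out consecutive intervals of these lengths. Let $\lambda_p=1/(pg_{(i)})$ on the $i$th interval, and $\lambda_p=0$ beyond the last one. As there are at most $p$ states, $\lambda_p$ is a nonincreasing profile. Among numbers $z_x\in[0,g_x]$ with a given sum, $\sum g_xz_x$ is smallest when the states with the smallest $g_x$ are filled first. So Lemma \ref{lem:clock}(ii) gives
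\begin{equation}\label{eq:greedy}
p\sum_{x\ {\rm fast}}g_xf_x\ge v_{\lambda_p}\Big(\sum_{x\ {\rm fast}}f_x\Big).
\end{equation}

Since $\lambda_p(y)\le1/y$, Helly's theorem provides a subsequence along which $\lambda_p\to\lambda$ almost everywhere. By Fatou's lemma, $\lambda$ is a profile and $v_\lambda\le\liminf v_{\lambda_p}$. By \eqref{eq:tight}, we may also assume that at every atom $a>0$ the conditional laws in the statement converge. Let $\varphi_a$ be the characteristic function of the limit.

Fix $a$. By Lemma \ref{lem:var}, on $\hat B$ the states which are not fast contribute $M^{-1}O_\PP(1)$ to $\sum_xm_x$. Furthermore,
\[
\E\Big[\sum_{x\ {\rm fast}}(m_x-f_x);\hat B\Big]\le\sum_{x\ {\rm fast}}\E[C_x-C_x';B]+\E[Y;\hat B\setminus B]\longrightarrow0,
\]
by the choice of $M_p$ and uniform integrability. Thus $\sum_{x\ {\rm fast}}f_x=a+o_\PP(1)$ on $\hat B$.

Let $0<v<v_\lambda(a)$. By monotone convergence there is $y<a$ with $v_\lambda(y)>v$. Combining Lemma \ref{lem:var}, the bound $f_x\le m_x$ and \eqref{eq:greedy}, we get $V\ge v_{\lambda_p}(y)-o_\PP(1)$ on an event equivalent to $\hat B$. Hence $\hat B\cap\{V\ge v\}$ is equivalent to $B$.

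On this last event, split off from the conditional L\'evy measure of $Y$ the part
\[
\frac vV\,\mathbf 1_{t\le2\tau}\,\frac{k(t)}t\,dt .
\]
After centring and multiplication by $\sqrt p$, it gives an independent summand with variance $v$ and with jumps of size at most $2/M$. For fixed $\omega$ it follows that
\[
\E\left[e^{i\omega\sqrt p(Y-a)}\mid\Gamma\right]=\left(e^{-v\omega^2/2}+O(1/M)\right)\chi_\Gamma(\omega),
\]
uniformly in $\Gamma$, where $\chi_\Gamma$ is a characteristic function. Averaging over the event shows that the continuous function $\varphi_a(\omega)e^{v\omega^2/2}$ is a pointwise limit of characteristic functions. By L\'evy's continuity theorem it is one itself.

In particular $|\varphi_a(\omega)|\le e^{-v\omega^2/2}$ for all $v<v_\lambda(a)$, which forces $v_\lambda(a)<\infty$. Letting $v\uparrow v_\lambda(a)$ and using the continuity theorem again produces $Q_a$.
\end{proof}

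\subsection{Exact rate of denseness}\label{sec:exact}
We return to a target $(Y,N)\sim F$ and put the two halves together.

\begin{theorem}\label{thm:main}
Let $r\in[1,\infty)$, and let $F$ be a distribution on $\R_+\times\N$ with first marginal $\mu$.
\begin{enumerate}
\item[(a)] If \eqref{eq:tail} holds, then $\limsup_p\sqrt p\,e_{p,r}(F)\le c_r\Lambda_r(\mu_{\rm sing})<\infty$.
\item[(b)] If $\mu$ has no geometric component, then $\liminf_p\sqrt p\,e_{p,r}(F)\ge c_r\Lambda_r(\mu_{\rm at})$.
\item[(c)] If $\mu$ has an atom in $(0,\infty)$, then $\liminf_p\sqrt p\,e_{p,r}(F)>0$, with no further assumption.
\end{enumerate}
Consequently, if \eqref{eq:tail} holds and $\mu$ has neither a geometric component nor a singular continuous part, then
\[
\lim_{p\to\infty}\sqrt p\;e_{p,r}(F)=c_r\,\Lambda_r(\mu_{\rm at}).
\]
\end{theorem}

\begin{proof}
(a) Fix a profile $\lambda$, a number $\varepsilon>0$ and $b=2^{j_0}$ with $j_0\in\N$, and let $q$ be large. Split $F$ into the tail $\{Y+N\ge b\}$ and the rest. Split the rest according to whether $Y$ lies in a Lebesgue null set carrying $\mu_{\rm sing}$. We estimate the contribution of each piece to \eqref{eq:mix}.

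By Lemma \ref{lem:bounded}(ii), the bounded singular piece, given $\lceil b+(1+\varepsilon)q\rceil$ phases, contributes at most
\[
q^{-r/2}\Big(c_r^r\int v_\lambda^{r/2}\,d\mu_{\rm sing}+o(1)\Big).
\]
By Lemma \ref{lem:bounded}(iii), the bounded absolutely continuous piece, given $\lfloor\varepsilon q\rfloor$ phases, contributes $o(q^{-r/2})$.

For the tail, put $\Theta=\sum_{j\ge j_0}\theta_j$; if $\Theta=0$ there is no tail. Give $p_j=\lfloor\varepsilon q\theta_j/\Theta\rfloor$ phases to the shell $\{2^j\le Y+N<2^{j+1}\}$, $j\ge j_0$. All shells with $p_j=0$ are moved to the point $(0,1)$, which takes one phase in total. By Lemma \ref{lem:bounded}(i), the tail contributes at most
\[
C\sum_{j\ge j_0}\PP(Y+N\ge2^j)\,2^{jr}(p_j+1)^{-r/2}\le C(\varepsilon q)^{-r/2}\,\Theta^{1+r/2},
\]
where $C$ depends only on $r$. We have used at most $(1+3\varepsilon)q+b+2$ phases, so
\begin{equation}\label{eq:upper}
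\limsup_pp^{r/2}e_{p,r}(F)^r\le(1+3\varepsilon)^{r/2}\Big(c_r^r\int v_\lambda^{r/2}\,d\mu_{\rm sing}+C\varepsilon^{-r/2}\Theta^{1+r/2}\Big).
\end{equation}
Now let $j_0\to\infty$, then $\varepsilon\downarrow0$, and take the infimum over $\lambda$.

To see finiteness, take $\lambda$ proportional to the function which equals $1$ on $(0,1)$ and $2^{-j}\theta_j$ on $[2^j,2^{j+1})$, $j\ge0$. For $i\le j$ we have $\theta_i\ge2^{-2r(j-i)/(r+2)}\theta_j$, and $\theta_0=1$. Summing a geometric series gives $v_\lambda\le C4^j/\theta_j$ on $[0,2^{j+1})$. Thus $\int v_\lambda^{r/2}d\mu\le C\sum_j\theta_j<\infty$.

(b) We may assume that the lower limit $c$ is finite. Along a subsequence, the first marginals of nearly optimal approximations give phase-type variables $Y_p$, coupled with $Y^*\sim\mu$, such that $p^{r/2}\E|Y_p-Y^*|^r\le c^r+o(1)$. So \eqref{eq:close} holds and Theorem \ref{thm:conv} applies.

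The conditioning event in that theorem is equivalent to $\{Y^*=a\}$. By symmetry and convexity, adding an independent variable to a centred normal one cannot decrease its $r$th absolute moment. Hence, along the subsequence of the theorem,
\[
\liminf_pp^{r/2}\,\E\left[|Y_p-Y^*|^r;\,Y^*=a\right]\ge\mu(\{a\})\,c_r^r\,v_\lambda(a)^{r/2}
\]
for every atom $a>0$. Since $v_\lambda(0)=0$, summing over the atoms with Fatou's lemma gives
\[
c^r\ge c_r^r\int v_\lambda^{r/2}\,d\mu_{\rm at}\ge c_r^r\Lambda_r(\mu_{\rm at})^r .
\]

(c) Let $a>0$ be an atom. If the claim fails, then $\E|Y_p-Y^*|=o(p^{-1/2})$ along a subsequence. Apply Lemma \ref{lem:var} with $M=\log p$. On $\hat B$ we now have $\sqrt p(Y_p-a)=o_\PP(1)$, so that $\psi(1)=o_\PP(1)$ in \eqref{eq:psi}. Also $V\le3\psi(1)$ once $M\ge2$. There are therefore numbers $\delta_p\to0$ and events $B'$, determined by $\Gamma$ and equivalent to $B$, on which $\sum_x\min(pg_x,M)m_x\le\delta_p$.

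Put $b_x=\E[C_x;B\cap B']$, so that $\sum_x\min(pg_x,M)b_x\le\delta_p$. By Lemma \ref{lem:clock}(iv) and \eqref{eq:window}, we have $b_x\le e^{s|I|}g_x\le2g_x$ for large $p$. Consequently
\[
\sum_xb_x\le\frac{\delta_p}M+\Big(p\sum_{x\ {\rm fast}}b_x^2\Big)^{1/2}\le\frac{\delta_p}M+\sqrt{2\delta_p}\longrightarrow0 .
\]
But $\sum_xb_x=\E[Y_p;B\cap B']\to a\mu(\{a\})>0$, a contradiction.
\end{proof}

Every law is a weak limit of laws with bounded support, so part (a) contains the denseness theorem of \citet{BG}. For the worst case, no condition on the type of the marginal is needed.

\begin{theorem}\label{thm:minimax}
Let $(Y_0,N_0)$ satisfy \eqref{eq:tail}. Let $\mathcal F$ be the set of all laws on $\R_+\times\N$ whose marginals are stochastically dominated by $Y_0$ and $N_0$, respectively. Then
\[
\lim_{p\to\infty}\sqrt p\;\sup_{F\in\mathcal F}e_{p,r}(F)=c_r\,\Lambda_r(Y_0).
\]
\end{theorem}

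\begin{proof}
Repeat the proof of \eqref{eq:upper}, applying Lemma \ref{lem:bounded}(ii) to the whole bounded piece. As $v_\lambda$ is nondecreasing, $\int v_\lambda^{r/2}d\mu\le\E v_\lambda(Y_0)^{r/2}$. The bound
\[
\PP(Y+N\ge2^j)\le\PP(Y_0\ge2^{j-1})+\PP(N_0\ge2^{j-1})
\]
shows that $\Theta\to0$ uniformly on $\mathcal F$ as $j_0\to\infty$. All estimates are thus uniform on $\mathcal F$, which proves the upper bound.

For the lower bound take $N=1$, and obtain $Y$ by rounding $Y_0$ down to the set $\{0\}\cup\{(1+\varepsilon)^j:j\in\mathbb Z\}$. This set contains no infinite arithmetic progression, and $\Lambda_r(Y)\ge\Lambda_r(Y_0)/(1+\varepsilon)$. Apply Theorem \ref{thm:main}(b) and let $\varepsilon\downarrow0$.
\end{proof}

\begin{remark}\rm
Over all laws on $[0,1]\times\{1,\dots,m\}$, the worst error is thus asymptotic to $c_r/\sqrt p$. For $r=2$ and every $p\ge m$ it lies between $(p+1)^{-1/2}$ and $(p+1-m)^{-1/2}$. The upper bound is \eqref{eq:finite}, and the lower bound is the inequality of \citet{AS} applied to the target $Y=1$.

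The lower bounds above use only the first marginal. Taking $N=1$ in the upper bounds therefore shows that Theorems \ref{thm:main} and \ref{thm:minimax} also hold for univariate phase-type approximation.
\end{remark}

\section{Application: claim sizes with atoms}\label{sec:app}

\subsection{Policy limits and fixed benefits}
Atoms appear in claim sizes through policy limits and fixed benefits. In both examples below, $N$ may depend on $Y$ in any way.

\begin{example}\rm
Let $Y$ be an absolutely continuous loss capped at a limit $a>0$, which is reached with probability $w>0$. Let $N$ have a finite moment of order greater than $r$. By Cauchy--Schwarz, $v_\lambda(a)\ge a^2$, with equality for the uniform profile on $(0,a)$. Hence
\[
e_{p,r}(F)\sim c_r\,a\,w^{1/r}\,p^{-1/2}.
\]
For instance, the smallest number of phases which achieves $W_1$ error $\varepsilon$ is asymptotic to $2a^2w^2/(\pi\varepsilon^2)$ as $\varepsilon\downarrow0$.
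\end{example}

\begin{example}\rm
Let $Y$ have atoms at $0<a_1<\dots<a_d$ with masses $w_1,\dots,w_d$, and be otherwise absolutely continuous, possibly unbounded. If $Y+N$ has a finite moment of order greater than two, then, with $a_0=0$,
\[
\sqrt p\;e_{p,2}(F)\longrightarrow\sum_{i=1}^d(a_i-a_{i-1})\sqrt{w_i+\dots+w_d}.
\]
Giving each atom a separate Erlang block leads, with the best division of the phases, to the constant $\sum_ia_i\sqrt{w_i}$. For $a_i=i/d$ and $w_i=1/d$ this grows like $\sqrt d/2$, whereas the optimal constant tends to $2/3$.
\end{example}

\subsection{Discussion}

\subsubsection{Geometric components}
The assumption in Theorem \ref{thm:main}(b) cannot be dropped. Let $N=1$ and $\PP(Y=j)=(1-\rho)\rho^{j-1}$ for $j\ge1$, where $0<\rho<1$. After one very short counting state, let the process run through a cycle of $p-1$ non-counting states of rate $p-1$, and repeat the cycle with probability $\rho$. Given $j$ rounds, the time taken has mean $j$ and variance $j/(p-1)$. Therefore
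\[
\limsup_p\sqrt p\,e_{p,2}(F)\le\frac1{\sqrt{1-\rho}}<\frac1{1-\sqrt\rho}=\Lambda_2(\mu_{\rm at}).
\]
The order is still exactly $p^{-1/2}$ by Theorem \ref{thm:main}(c), but the cycle improves the constant.

\subsubsection{Size of the tails}
Condition \eqref{eq:tail} is sharp as a condition on the tail of $Y$. Let $N=1$ and $\PP(Y=2^j)=w_j$ for $j\ge1$, with $\sum_jw_j=1$, and suppose that $e_{p,r}(F)=O(p^{-1/2})$. By Theorem \ref{thm:main}(b), some profile satisfies $\sum_jw_jv_\lambda(2^j)^{r/2}<\infty$. If $l_j$ is its mass on $(2^{j-1},2^j)$, then $v_\lambda(2^j)\ge4^{j-1}/l_j$. H\"older's inequality gives
\[
\sum_j(2^{jr}w_j)^{2/(r+2)}\le\Big(\sum_j2^{jr}w_j\,l_j^{-r/2}\Big)^{2/(r+2)}\Big(\sum_jl_j\Big)^{r/(r+2)}<\infty .
\]
Since $u\mapsto u^{2/(r+2)}$ is subadditive, this implies \eqref{eq:tail}. For these laws, then, the rate $p^{-1/2}$ is attained if and only if \eqref{eq:tail} holds.

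\section{Conclusion}\label{sec:con}

We have sharpened the denseness of joint discrete and continuous phase-type distributions to an explicit bound for every number of phases, an exact worst-case constant, and an exact limit for individual targets, the last two in all Wasserstein distances of finite order. Under the assumptions of the limit theorem, no process does better to first order than an arrangement of ladders, and only the atoms of the real-valued component enter the constant.

Two cases of the individual limit remain open. For marginals with a singular continuous part, our upper and lower constants need not agree. For marginals with a geometric component, we obtain the exact order under \eqref{eq:tail}, but not the constant.

\end{document}
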